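# Truthful Mechanisms for the Multimode Covering Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Multimode Covering Location Problem when the demand is private information. Self-interested bidders report the demand centers, their integer weights and the sites able to serve them. The site capacities and the upper limits on the number of facilities of each mode are public. This setting contains both combinatorial auctions and combinatorial public projects with coverage valuations, for which truthful mechanisms are known separately.

We give a mechanism that is truthful in expectation, runs in expected polynomial time and has approximation factor $(19-67e^{-3})/27-\varepsilon\approx 0.58$. It also applies when each site has an explicit list of compatible modes, and we prove that in this case no efficient algorithm, truthful or not, does better unless $\mathcal{NP}=\mathcal{RP}$. In the original model, if the smallest site capacity is at least a fixed fraction of the number of modes, we obtain the optimal factor $1-1/e-\varepsilon$ for every fixed $\varepsilon>0$. If the modes have public installation costs and budgets, we obtain the factor $0.21$.

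## 1 Introduction.

The *Maximal Covering Location Problem* (*MCLP*) of Church and ReVelle [5] asks where a limited number of facilities should stand in order to reach as much demand as possible. Colombo, Cordone and Lulli [6] extended it to the *Multimode Covering Location Problem* (*MM-CLP*). Here several types of facility, called *modes*, each have their own fleet and their own demand, and compete for sites of limited capacity. They analyzed two greedy algorithms. The guarantee of the second is proportional to $b_{\min}/|M|$, the smallest site capacity divided by the number of modes. When the data are known, dependent rounding [13] of the linear relaxation improves this to $1-1/e$, which is optimal even for one mode [12].

The applications listed in [6] include fire and police stations, and antennas that share a site. In such cases the modes may belong to different operators. Each operator knows its own demand, and can gain sites by misreporting it. The planner then needs a *mechanism*: an algorithm with payments under which honest reporting is optimal. The classical Vickrey–Clarke–Groves (*VCG*) payments require exact optimization, and in general fail with approximation algorithms.

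The closest earlier results treat the two constraints of the *MM-CLP* one at a time.

- Without fleet limits and with unit capacities, the problem is a combinatorial auction. Dughmi, Roughgarden and Yan [10] gave a truthful-in-expectation $(1-1/e)$-approximation for it.
- With a single mode, the problem is a combinatorial public project. Dughmi [9] obtained the same factor for it.

Both papers use a rounding procedure whose expected value is a concave function of the fractional solution. The first procedure violates fleet limits and the second violates site capacities. Simply discarding the excess destroys concavity (see Remark 1).

Other methods do not fill the gap. The framework of Lavi and Swamy [17] needs valuations that are linear in the variables of a relaxation. The mechanism of Fadaei and Bichler [11] handles constraints on both sides, but for additive values. The guarantee of Dobzinski, Fu and Kleinberg [7] deteriorates with the number of items. For general submodular valuations, truthfulness rules out every constant factor under standard complexity assumptions [8]. We know of no earlier truthful constant-factor mechanism for the *MM-CLP*.

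We prove the following results, for integer weights and public constraints. All mechanisms are truthful in expectation and run in expected polynomial time.

1. The *MM-CLP* has a mechanism with factor $0.58$, for any number of modes and any capacities (Theorem 2). If every mode has at most $K$ facilities as its fleet limit $K_m=K$, the factor is $\rho_K-\varepsilon$, where $\rho_K$ is defined in (2).
2. The mechanism also handles interference between modes, given by explicit lists of compatible modes. In that model $\rho_K$ is the optimal factor for every $K$, even without incentives, unless $\mathcal{NP}=\mathcal{RP}$ (Theorem 1).
3. In the model of [6], the factor $1-1/e-\varepsilon$ is attainable for fixed $\varepsilon$ whenever $b_{\min}/|M|$ is bounded below by a positive constant (Corollary 1). This includes every fixed number of modes.
4. If fleet limits are replaced by budgets with site-dependent costs, the factor $0.21$ is attainable (Theorem 4). We know of no earlier constant here, even for one mode.

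We do not determine the best truthful factor for the model of [6] on unrestricted instances. Our results place it between $0.58$ and $1-1/e$.

We use the convex rounding framework of [10]. Sampling sites and then trimming the sample is the pattern of contention resolution [4], and the conversion of a sampled element into a Poisson number of copies appears in [3]. Our rounding algorithms resolve the conflicts so that the distribution seen by each mode depends only on its own variables, with exactly concave coverage probabilities. The hardness proof adapts the partition systems of Feige [12], in the spirit of [2, 16].

Section 2 gives the model and the hardness result, Section 3 develops the mechanisms, and Section 4 concludes.

## 2 Mathematical model.

Let $J$ be the set of sites, $M$ the set of modes and $I$ the set of demand centers. A *row* is a pair $(i,m)\in I\times M$. It has a nonnegative integer weight $w_{im}$ and a set $A_{im}\subseteq J$ of sites that can serve it. A solution selects a set $S_m\subseteq J$ for each mode:

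$$\max\ z=\sum_{i\in I}\sum_{m\in M} w_{im}\,\mathbf 1[S_m\cap A_{im}\neq\emptyset] \tag{1a}$$

$$|S_m|\le K_m \qquad m\in M \tag{1b}$$

$$\{m: j\in S_m\}\in\mathcal F_j \qquad j\in J \tag{1c}$$

Here $1\le K_m\le |J|$, and $z^*$ denotes the optimum. The family $\mathcal F_j$ has one of two forms.

- Under a *count rule*, it consists of all sets of at most $b_j$ modes. This is the model of [6].
- Under a *list rule*, it consists of the sets in an explicit list and all their subsets. This describes modes that interfere with one another.

The data $J$, $M$, $K_m$ and $\mathcal F_j$ are public. Each row belongs to a *bidder*, whose value is the total weight of its covered rows. A bidder may report any list of rows, with any modes, sets and integer weights. Thus a bidder can be the operator of one mode, or a user of several.

**Definition 1** *A mechanism maps the reports to a random feasible solution and random nonnegative payments. It is* truthful *(in expectation) if, whatever the others report, an honest report maximizes a bidder's expected value minus payment, and makes this quantity nonnegative. It has* factor $\alpha$ *if $\mathbb E z\ge\alpha z^*$ under honest reports.*

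Constraints (1b) are equalities in [6], where it is noted that they can be relaxed. For mechanisms the relaxation is necessary. With an equality, no efficient truthful mechanism has a constant factor, even for one mode, unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$ [8].

### 2.1 Complexity and approximation properties

Let $N$ be a Poisson variable of mean $K$. With the convention $0^0=1$, define

$$h_K(t)=1-\mathbb E\left[(1-t/K)^{\min(N,K)}\right]\quad(0\le t\le K),\qquad \rho_K=h_K(1). \tag{2}$$

The function $h_K$ is an average of concave nondecreasing functions that vanish at $0$, so it has the same properties.

**Lemma 1** *For every $K\ge1$,*

$$\rho_K\ge 1-\frac1e-\frac1{e\sqrt{2\pi K}}\qquad\text{and}\qquad \rho_K\ge\rho_3=\frac{19-67e^{-3}}{27}=0.58015\ldots$$

**Proof.** Put $\beta=1-1/K$. Then $\mathbb E\beta^N=1/e$ and $\beta^K\le 1/e$. For $N>K$, Bernoulli's inequality gives $\beta^K-\beta^N\le\beta^K(N-K)/K$. Moreover, $\mathbb E(N-K)^+=K\Pr[N=K]\le K/\sqrt{2\pi K}$ by Stirling's formula. This proves the first bound, which exceeds $0.5802$ for $K\ge8$. The remaining values follow directly from (2):

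| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\rho_K$ | 0.6321 | 0.5808 | 0.58016 | 0.5826 | 0.5853 | 0.5878 | 0.5899 |

■

For the hardness result we use *Label Cover* in the following form [1, 19, 12]. For every $\tau>0$ there are integers $L,R$ with this property. Given a biregular bipartite graph with sides $U,V$, and a map $f_{uv}:\mathbb Z_L\to\{1,\dots,R\}$ for each edge, it is $\mathcal{NP}$-hard to distinguish two cases:

- some labeling $\ell$ satisfies $f_{uv}(\ell(u))=\ell(v)$ on every edge;
- no labeling satisfies more than a fraction $\tau$ of the edges.

**Theorem 1** *Fix $K\ge1$ and $\varepsilon>0$. With list rules, unit weights and $K_m=K$ for all modes, it is $\mathcal{NP}$-hard to approximate the* MM-CLP *within $\rho_K+\varepsilon$. This holds even if the modes are partitioned into bands, and the only site rule is that modes of different bands cannot share a site.*

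**Proof.** The sites are the pairs $(u,a)\in U\times\mathbb Z_L$. The demand centers are the vectors $i\in\{1,\dots,K\}^R$. Call a pair $(r,k)$ with $1\le r\le R$ and $1\le k\le K$ a *slot*.

There is one mode for each choice of a band $c\in\mathbb Z_L$, a vertex $v\in V$, and a neighbor $u_{rk}$ of $v$ for every slot. In this mode, site $(u,a)$ covers $i$ if and only if $u$ is adjacent to $v$ and

$$u=u_{r,i_r},\qquad\text{where } r=f_{uv}(a-c).$$

The instance has polynomial size, since $K,L,R$ are constants.

Suppose that $\ell$ satisfies all edges. In each mode, select the sites $(u_{rk},\ell(u_{rk})+c)$ with $r=\ell(v)$ and $k=1,\dots,K$. Different bands use different sites, and all rows are covered.

Now suppose that no labeling satisfies more than a fraction $\tau$ of the edges, and fix a feasible solution. Let $X_u^c$ be the set of values $a-c$ such that $(u,a)$ hosts a mode of band $c$. Then $\sum_c|X_u^c|\le L$ for every $u$.

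For given $c$ and $v$, let $q_r$ be the fraction of neighbors $u$ of $v$ with $r\in f_{uv}(X_u^c)$. Put $\bar q=\sum_r q_r$ and $\hat q=\max_r q_r$. Choose $c$, $v$ and a neighbor $u$ uniformly at random. By biregularity $u$ is uniform in $U$, so

$$\mathbb E\bar q\le\mathbb E|X_u^c|\le1 .$$

For each $c$, label $v$ with an index attaining $\hat q$. Label $u$ with a random element of $X_u^c$, or arbitrarily if this set is empty. Let $\mathcal E$ be the event that the label of $v$ lies in $f_{uv}(X_u^c)$. The bound on satisfied edges gives $\mathbb E[\mathbf 1_{\mathcal E}/|X_u^c|]\le\tau$, where $0/0=0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\hat q=\Pr[\mathcal E]\le\sqrt{\tau\,\mathbb E|X_u^c|}\le\sqrt\tau .$$

Fix $c$ and $v$, and choose the vertices $u_{rk}$ independently and uniformly. Call $(r,k)$ *active* if $r\in f_{u_{rk}v}(X^c_{u_{rk}})$. The slots are active independently, with probabilities $q_r$. Let $N'$ be the number of active slots.

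Except with probability at most $\binom K2\sum_r q_r^2$, no two active slots have the same $r$. In that case, each site selected by the mode covers either nothing or the set $\{i:i_r=k\}$ of one active slot. The covered fraction is then at most

$$g(N'),\qquad\text{where } g(n)=1-(1-1/K)^{\min(n,K)} .$$

Let $\phi(t)$ be the expectation of $g$ at a Poisson variable of mean $Kt$. Its first and second derivatives are positive multiples of expected first and second differences of $g$. Hence $\phi$ is nondecreasing and concave. Also, $\phi(1)=\rho_K$.

By Le Cam's inequality [18], the total variation distance between $N'$ and a Poisson variable of mean $K\bar q$ is at most $K\sum_r q_r^2$. Since $\sum_r q_r^2\le\hat q\bar q$, the expected covered fraction, given $c$ and $v$, is at most

$$\phi(\bar q)+\min(1,K^2\hat q\bar q)\le\phi(\bar q)+K\sqrt{\hat q\bar q}.$$

Average over $c$ and $v$. The inequalities of Jensen and Cauchy–Schwarz bound the covered fraction of all rows by $\rho_K+K\tau^{1/4}$. It suffices to take $\tau<(\varepsilon/K)^4$. ■

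## 3 A Mechanism for the Multimode Covering Location Problem

Section 3.1 reduces the design of a mechanism to the design of a rounding algorithm. The following sections give three such algorithms.

### 3.1 From concave roundings to mechanisms

We call a real number *computable* if it can be approximated within $2^{-k}$ in time polynomial in $k$ and in the size of the instance. A uniform random number can be compared exactly with a computable number in expected polynomial time, because more than $k$ bits are needed with probability $O(2^{-k})$. All random choices below are implemented in this way.

**Definition 2** *A* concave rounding *consists of an explicitly described rational polytope $Q\subseteq[0,1]^d$ and a randomized algorithm that turns each $\xi\in Q$ into a feasible solution. Both use only public data. For every mode $m$ and every $A\subseteq J$, the probability*

$$H_{mA}(\xi)=\Pr[S_m\cap A\ne\emptyset]$$

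*must be a concave function of $\xi$, with computable value and with computable, polynomially bounded gradient. The algorithm must run in expected polynomial time when $\xi$ is computable.*

The next lemma is a version of the method of [10]. A quadratic penalty makes the optimum computable. An entropy term, as in Huang and Kannan [15], lets us choose among several roundings.

**Lemma 2** *Consider concave roundings $(Q_\sigma,H^\sigma)$ for $\sigma=1,\dots,s$, and let $G^\sigma(\xi)$ be the expected value of (1a) when $\xi\in Q_\sigma$ is rounded. For every $\varepsilon>0$ there is a truthful mechanism with*

$$\mathbb E z\ge\max_\sigma\max_{\xi\in Q_\sigma}G^\sigma(\xi)-\varepsilon z^* .$$

*Its expected running time is polynomial in the instance size, in $s$ and in $\log(1/\varepsilon)$.*

**Proof.** Let $d$ bound the dimensions of the polytopes, and put $\eta=\varepsilon/(d+s)$. A *lottery* $\omega$ consists of a probability vector $\pi$ on $\{1,\dots,s\}$ and points $\xi_\sigma\in Q_\sigma$. To execute it, we draw $\sigma$ from $\pi$ and round $\xi_\sigma$. Let $G_t(\omega)$ be the expected value of bidder $t$ according to its report, and set

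$$\Psi(\omega)=\sum_t G_t(\omega)-\eta\sum_\sigma\pi_\sigma\left(\|\xi_\sigma\|^2+\ln\pi_\sigma\right),\qquad \Psi_{-t}=\Psi-G_t .$$

The function $G^\sigma(\xi)-\eta\|\xi\|^2$ has a unique maximizer $\xi^*_\sigma$ in $Q_\sigma$. Denote its maximum by $\Phi_\sigma$. The unique maximizer $\omega^*$ of $\Psi$ uses these points and probabilities $\pi_\sigma$ proportional to $e^{\Phi_\sigma/\eta}$, and

$$\Psi(\omega^*)=\eta\ln\sum_\sigma e^{\Phi_\sigma/\eta}\ge\max_\sigma\Phi_\sigma .$$

The mechanism executes $\omega^*$. Put $p_t=\max_\omega\Psi_{-t}(\omega)-\Psi_{-t}(\omega^*)\ge0$. Bidder $t$ pays $\lfloor p_t+u\rfloor$, where $u$ is uniform in $[0,1)$. The expected payment is $p_t$.

If $\tilde G_t$ is the true value function of bidder $t$, its expected utility is

$$\tilde G_t(\omega^*)+\Psi_{-t}(\omega^*)-\max_\omega\Psi_{-t}(\omega).$$

The last term does not depend on its report. An honest report makes $\omega^*$ maximize the sum of the first two terms over all lotteries. The utility is then nonnegative, because $\tilde G_t\ge0$. Hence the mechanism is truthful.

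The expected coverage satisfies

$$\mathbb Ez\ge\Psi(\omega^*)-\eta\ln s\ge\max_{\sigma,\xi}G^\sigma(\xi)-\eta d-\eta\ln s .$$

The loss is at most $\varepsilon$. Since the weights are integers, either $z^*\ge1$, or $z^*=0$ and there is nothing to prove.

Finally, the ellipsoid method [14] finds in polynomial time a point of $Q_\sigma$ whose penalized value is within $2^{-k}$ of $\Phi_\sigma$. By strong concavity, this point is within $\sqrt{2^{-k}/\eta}$ of $\xi_\sigma^*$. Thus $\Phi_\sigma$ and $\xi_\sigma^*$ are computable. So is $\pi$, which is an $O(1/\eta)$-Lipschitz function of the $\Phi_\sigma$. Repeating the computation without bidder $t$ gives $p_t$. ■

### 3.2 The basic rounding algorithm

Let $Q$ be the polytope with variables $x_{jm}\in[0,1]$, the constraints

$$\sum_{j\in J}x_{jm}\le K_m\qquad m\in M, \tag{3}$$

and the following constraints for each site $j$.

- For a count rule, $\sum_m x_{jm}\le b_j$.
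- For a list rule, we add variables $\lambda_{jT}$ and $x_{jmT}$ in $[0,1]$ for each listed set $T$ and each $m\in T$. We require $\sum_T\lambda_{jT}\le1$, $x_{jmT}\le\lambda_{jT}$ and $x_{jm}=\sum_{T\ni m}x_{jmT}$.

Every feasible solution gives an integer point of $Q$. We write $x_m(A)=\sum_{j\in A}x_{jm}$.

From a point of $Q$ we build sets $E_{jm}\subseteq[0,1)$ of measure $x_{jm}$ such that

$$\{m:u\in E_{jm}\}\in\mathcal F_j\qquad\text{for every } u\in[0,1). \tag{4}$$

For a count rule, place half-open intervals of lengths $x_{jm}$ end to end and reduce them modulo $1$. Each $u$ then lies in at most $\lceil\sum_m x_{jm}\rceil$ of the sets. For a list rule, give each $T$ its own interval of length $\lambda_{jT}$. Let $E_{jm}$ be the union, over $T\ni m$, of the initial segments of lengths $x_{jmT}$.

Algorithm *Round1* (Figure 1) uses these sets to offer sites to modes.

```
Algorithm Round1(x)
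{Offers and tickets}
for each site j do
    draw u_j uniformly from [0,1), independently;
    for each mode m with u_j in E_jm do
        give m exactly n >= 1 tickets marked j with probability
        exp(-x_jm) * x_jm^(n-1) / n!, and no ticket otherwise;
    end for
end for
{Selection}
for each mode m do
    give m a Poisson number of blank tickets, of mean K_m - x_m(J);
    N := total number of tickets of m;
    keep min(N, K_m) of them, chosen uniformly at random;
    S_m := set of sites marked on the kept tickets;
end for
return S;
```

Figure 1: Pseudocode of Algorithm *Round1*.

**Theorem 2** *With count rules or list rules, and for every $\varepsilon>0$, the* MM-CLP *has a truthful mechanism with factor*

$$\min_{m\in M}\rho_{K_m}-\varepsilon\ \ge\ \frac{19-67e^{-3}}{27}-\varepsilon .$$

*Its expected running time is polynomial in the instance size and in $\log(1/\varepsilon)$.*

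**Proof.** The ticket probabilities in the first loop sum to $(1-e^{-x_{jm}})/x_{jm}\le1$, so the algorithm is well defined. Its output satisfies (1b) by construction and (1c) by (4).

Fix a mode $m$. Site $j$ is offered to it with probability $x_{jm}$. The mode therefore receives $n\ge1$ tickets marked $j$ with probability $e^{-x_{jm}}x_{jm}^n/n!$. Different sites act independently, so these ticket counts are independent Poisson variables of means $x_{jm}$.

With the blanks included, the total $N$ is Poisson with mean $K_m$, *whatever the point of $Q$*. Given $N$, the marks of the tickets, read in random order, are independent. Each equals $j$ with probability $x_{jm}/K_m$. The same holds for the kept tickets, and therefore

$$H_{mA}=h_{K_m}\bigl(x_m(A)\bigr). \tag{5}$$

This is a concave function of a linear form. The computational requirements of Definition 2 hold, since $h_K$ is an explicit polynomial with derivative in $[0,1]$ and all probabilities in Figure 1 are computable. Thus *Round1* is a concave rounding.

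At the integer point of an optimal solution, every covered row has $x_m(A_{im})\ge1$. By (5), the rounding covers it with probability at least $\rho_{K_m}$. Lemma 2 with $s=1$ and Lemma 1 complete the proof. ■

**Remark 1** *The blank tickets are essential, although keeping one leaves a facility unused. Take one mode, two sites and $K=1$. Without blanks, site 1 is selected with probability $x_1(1-e^{-x_1-x_2})/(x_1+x_2)$, which is strictly convex in $x_2$ when $x_1>0$.*

**Remark 2** *By Theorems 1 and 2, with list rules and a common fleet limit $K$, the approximation threshold is $\rho_K$ both with and without truthfulness, unless $\mathcal{NP}=\mathcal{RP}$. The hardest fleet limit is three.*

### 3.3 Large capacities or few modes

Under count rules the factor can be improved. Fix $\varepsilon\in(0,1/2)$ and put

$$\delta=\varepsilon/3,\qquad K_0=\lceil\delta^{-2}\rceil,\qquad C=\lceil12\,\delta^{-2}\ln(K_0/\delta)\rceil .$$

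Call a mode *small* if $K_m\le K_0$, and *large* otherwise. By Lemma 1, large modes have $\rho_{K_m}\ge1-1/e-\delta$, so only small modes need a different treatment.

Algorithm *Round2* (Figure 2) is meant for $b_{\min}\ge C$. It works on the polytope $Q'$ obtained from $Q$ by replacing each $b_j$ with $(1-\delta)b_j$. Let $\Lambda_j$ and $\mu_j$ be the sums of $x_{jm}$ over the large and the small modes, respectively.

```
Algorithm Round2(x)
apply Round1 to the large modes alone;
for each site j do
    choose an integer c_j with Lambda_j <= c_j <= Lambda_j + 2;
    r_j := b_j - c_j;
end for
for each small mode m, independently, do
    make K_m independent draws, each giving site j with
    probability x_jm / K_m, and a blank otherwise;
    D_m := set of sites drawn;
end for
for each small mode m do
    m is blocked if some j in D_m was drawn by at least r_j other small modes;
    beta := probability that m is blocked, conditional on D_m;
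    S_m := empty set;
    if m is not blocked then
        S_m := D_m with probability (1 - delta) / (1 - beta);
end for
return S;
```

Figure 2: Pseudocode of Algorithm *Round2*.

**Theorem 3** *Fix $\varepsilon\in(0,1/2)$. With count rules, the* MM-CLP *has a truthful mechanism with factor $1-1/e-\varepsilon$ and expected polynomial running time in each of the following cases:*

*(a) $b_{\min}\ge C$;*

*(b) the number of small modes is bounded by a constant.*

**Proof.** (a) The large modes use at most $\lceil\Lambda_j\rceil\le c_j$ places at site $j$. If an unblocked small mode has drawn $j$, then at most $r_j$ small modes have drawn it. The output is therefore feasible.

Since $\Lambda_j+\mu_j\le(1-\delta)b_j$ and $\delta b_j\ge4$, we have $r_j\ge\mu_j+\delta b_j/2$. The number of other small modes that draw $j$ is independent of $D_m$. It is a sum of independent binary variables with mean at most $\mu_j\le b_j$. By Bernstein's inequality, it reaches $r_j$ with probability at most

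$$\exp\left(-\frac{(\delta b_j/2)^2}{2b_j+\delta b_j/3}\right)\le e^{-\delta^2b_j/12}\le\frac{\delta}{K_0}.$$

Hence $\beta\le\delta$, and the last step of the algorithm is well defined. Conditional on any value of $D_m$, that set is accepted with probability exactly $1-\delta$. For a small mode this gives

$$H_{mA}=(1-\delta)\left[1-\left(1-\frac{x_m(A)}{K_m}\right)^{K_m}\right]. \tag{6}$$

Large modes obey (5). Both expressions are concave, and neither depends on the choice of the $c_j$.

The integers $c_j$ can be chosen from a rough approximation of $x$. The probability $\beta$ is computable by dynamic programming over the other small modes. A state records how many of them have drawn each site of $D_m$, so there are at most $(|M|+1)^{K_0}$ states. Thus *Round2* is a concave rounding.

Let $x^*$ be the integer point of an optimal solution. Then $(1-\delta)x^*\in Q'$. At this point, concavity of (5) and (6) shows that each row covered by the optimum is covered with probability at least

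$$(1-\delta)(1-1/e-\delta)\ge1-1/e-2\delta .$$

Apply Lemma 2 with accuracy $\delta$.

(b) If there are at most $r$ small modes, they have at most $(|J|+1)^{rK_0}$ feasible placements $\sigma$. For each placement, define a rounding that installs $\sigma$ and applies *Round1* to the large modes with the residual capacities. For small modes $H^\sigma_{mA}$ is constant, so this is a concave rounding. When $\sigma$ agrees with an optimal solution, some point of $Q_\sigma$ has expected value at least $(1-1/e-\delta)z^*$. Apply Lemma 2 to this family, again with accuracy $\delta$. ■

**Corollary 1** *Fix $\theta>0$ and $\varepsilon>0$. On instances with count rules and $b_{\min}/|M|\ge\theta$, there is a truthful mechanism with factor $1-1/e-\varepsilon$ and expected polynomial running time.*

**Proof.** We may assume $\varepsilon<1/2$. Either $b_{\min}\ge C$ and case (a) applies, or $|M|<C/\theta$ and case (b) applies. ■

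These instances include the *MCLP*. The constant $1-1/e$ is therefore optimal unless $\mathcal{NP}=\mathcal{RP}$ [12].

### 3.4 Installation costs

We now replace (1b) with the budget constraints

$$\sum_{j\in S_m}\kappa_{jm}\le1\qquad m\in M, \tag{7}$$

where the costs $\kappa_{jm}\ge0$ are public. Blank tickets no longer suffice, because the number of tickets that fit in a budget depends on their marks. We instead divide the budget along a binary tree.

We describe the construction for one mode and omit the index $m$. Sites with $\kappa_j>1$ are excluded for this mode. Put $D=\lceil\log_2(100|J|)\rceil$. The *level* $d(j)$ of a site is the largest integer $d\le D$ with $\kappa_j\le2^{-d}$. Its *size* is $s_j=2^{-d(j)}$, so that

$$\kappa_j\le s_j\le2\kappa_j+2^{-D}.$$

In the polytope $Q$, replace (3) with $\sum_j s_jx_j\le2.01$. Every solution that satisfies (7) and (1c) still gives a point of $Q$. Define

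$$\nu_d=\sum_{j:\,d(j)=d}s_jx_j,\qquad \alpha_0=3.01,\qquad\alpha_{d+1}=\alpha_d-\nu_d\qquad(0\le d\le D).$$

Each $\alpha_d$ is an affine function of $x$ and is at least $1$. In particular, $\alpha_d\ge1+\nu_d$.

Algorithm *Round3* performs the first loop of *Round1*. Each mode then proceeds as in Figure 3.

```
Algorithm Round3(x)     {selection for one mode}
take a complete binary tree of depth D;
send each ticket marked j, independently, to a uniform node of depth d(j);
for each node that holds a ticket, independently, do
    d := depth of the node;
    with probability nu_d / (alpha_d * (1 - exp(-nu_d))) the node fires
    and names the site of one of its tickets, chosen uniformly;
end for
return the sites named by firing nodes with no firing proper ancestor;
```

Figure 3: Pseudocode of Algorithm *Round3*.

**Theorem 4** *With the budget constraints (7), and with count rules or list rules, the* MM-CLP *has a truthful mechanism with factor $0.21$ and expected polynomial running time.*

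**Proof.** The firing probability is at most $1$, because $\nu/(1-e^{-\nu})\le1+\nu$ for $\nu>0$. The nodes that contribute to the output have disjoint subtrees, and a node of depth $d$ lies above a fraction $2^{-d}$ of the leaves. The selected sites therefore have total size at most $1$, which gives (7). Constraints (1c) follow from (4).

By the splitting property of Poisson variables, the numbers of tickets of each site at each node are independent. A node of depth $d(j)$ receives a Poisson number of tickets marked $j$, with mean $s_jx_j$. Hence the nodes act independently. A node of depth $d$ names a given site $j$ of level $d$ with probability $s_jx_j/\alpha_d$. It fails to fire with probability $\alpha_{d+1}/\alpha_d$.

Fix $A\subseteq J$. Let $P_d$ be the probability that the selection rule, applied to the subtree of one node of depth $d$, returns no site of $A$. With $P_{D+1}=1$,

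$$P_d=\frac1{\alpha_d}\sum_{j\notin A:\ d(j)=d}s_jx_j+\frac{\alpha_{d+1}}{\alpha_d}P_{d+1}^2 .$$

The quantities $Y_d=\alpha_dP_d$ thus satisfy

$$Y_{D+1}=\alpha_{D+1},\qquad Y_d=\sum_{j\notin A:\ d(j)=d}s_jx_j+\frac{Y_{d+1}^2}{\alpha_{d+1}} . \tag{8}$$

The function $(y,\alpha)\mapsto y^2/\alpha$ is jointly convex for $\alpha>0$, and nondecreasing in $y$ for $y\ge0$. Since $Y_{d+1}\ge0$ and $\alpha_{d+1}$ is affine, backward induction shows that every $Y_d$ is convex in $x$. As $\alpha_0$ is a constant, $H_{mA}=1-Y_0/\alpha_0$ is concave.

The recursion (8) has depth $O(\log|J|)$, with $0\le Y_d\le\alpha_d$ and $1\le\alpha_d\le3.01$. The value and the gradient of $H_{mA}$ are therefore computable and polynomially bounded. The tree has $O(|J|)$ nodes, so *Round3* is a concave rounding.

Finally, consider the integer point of an optimal solution, and a site $j$ of level $d$ with $x_j=1$. Let $Z\in[0,1]$ be the fraction of nodes of depth $d$ with no firing proper ancestor. Then $\mathbb EZ=\alpha_d/\alpha_0$. Given the outcomes at smaller depths, site $j$ is selected with probability

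$$1-\left(1-\frac{2^{-d}}{\alpha_d}\right)^{2^dZ}\ge1-e^{-Z/\alpha_d}\ge Z\left(1-e^{-1/\alpha_d}\right).$$

The function $\alpha(1-e^{-1/\alpha})$ is increasing and $\alpha_d\ge1$. Hence $j$ is selected with probability at least $(1-1/e)/3.01>0.21$. The same bound holds for every row covered by the optimum. Lemma 2, with a sufficiently small constant accuracy, completes the proof. ■

## 4 Conclusion

With public constraints and integer weights, the *MM-CLP* admits a truthful-in-expectation constant-factor approximation, even when the coverage relation itself is private. Up to an arbitrarily small $\varepsilon$, and unless $\mathcal{NP}=\mathcal{RP}$, truthfulness costs nothing in two settings. With explicit interference rules, the threshold is $(19-67e^{-3})/27$. With count rules and $b_{\min}/|M|$ bounded below, it is $1-1/e$. A constant factor also survives the introduction of installation costs.

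Three questions remain open. The first is whether $1-1/e$ can be attained truthfully under count rules when many modes with small fleets share sites of small capacity. The second is the best factor for budgets, where we do not claim that $0.21$ is optimal. The third is whether a constant factor is possible when the fleet limits are private as well.
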